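# How Long a List? Sharp Thresholds for Clustering Mixed Multinomial Logits with Random Orders

Claude

*Autonomous unpublished manuscript*

## Abstract

A recommendation system often sees only the few items that each consumer likes best, and must decide which consumers share a taste. Ammar, Oh, Shah and Voloch studied this question for top-$l$ lists from a uniform mixture of $K$ multinomial logit (MNL) models on $n$ items. Each component orders the items at random, and its consecutive weights decrease by a factor of at least $a>1$. For fixed $K$ and polylogarithmically many samples, they showed that length $l=\Theta(\log n)$ suffices to cluster all samples correctly, with error probability $\mathrm{polylog}(n)/n$.

We give better algorithms for this model, together with lower bounds for every algorithm. In the same regime, length two is necessary and sufficient for vanishing error, and the shortest length giving error $\mathrm{polylog}(n)/n$ is $(1+o(1))\sqrt{(2/3)\log_a n}$. Our bounds also allow $K$ to grow. When $K$ and the number of samples per component are powers of $n$, constant length suffices, and we determine the optimal error exponent for every fixed length. Finally, we remove the geometric assumption for fixed $K$ and polylogarithmically many samples. If the components share a fixed nonincreasing weight sequence $(v_x)$, then a fixed length $l\ge2$ suffices if and only if $v_x=o(x^{-l/(l-1)})$.

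## Model and Problem Statement

We first describe the model, the clustering task, and what is known about it.

**The MNL Model:** a component consists of a *profile* $v_1\ge\dots\ge v_n>0$ and a permutation $\pi$ of $[n]$, called its *order*. The item $\pi(x)$ has weight $v_x$ and *rank* $x$. Rank always refers to this hidden order, and never to position within a sample. A top-$l$ list, $1\le l<n$, is formed by drawing $l$ items without replacement, each with probability proportional to its weight.

**The MMNL Model:** a mixed MNL (MMNL) model has $K$ components $(v^k,\pi^k)$. The profiles are deterministic, and the orders are independent uniform permutations. There are $N\ge2$ samples. Each sample $s$ independently receives a label $z_s\in[K]$, uniform unless we say otherwise, and a top-$l$ list $\sigma^s$ from that component. The samples with a given label form a *class*. We write $M=N/K$.

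**Definition 1.** *A profile is $a$-geometric if $v_x/v_{x+1}\ge a$ for all $x<n$.*

With $a$-geometric profiles, this is the uniform geometric MMNL model of [2]. Throughout, $a>1$ is fixed.

**Problem Statement:** given $\sigma^1,\dots,\sigma^N$, an algorithm must output the partition into classes. It fails if it outputs any other partition. Probabilities include the random orders. Let $P^*$ be the smallest failure probability that an algorithm can guarantee over all $a$-geometric profiles.

The closest earlier result is Theorem 2 of [2]. It gives $P^*=O(\mathrm{polylog}(n)/n)$ for fixed $K$, $N=\mathrm{polylog}(n)$ and $l=\Theta(\log n)$. We know of no later improvement of it.

Subsequent guarantees use other observations and polynomially many samples. Oh and Shah [6] learn the parameters from pairwise comparisons, under incoherence conditions and with $K\ll n^{2/7}$. Shah and Song [8] cluster from pairwise comparisons, and Nguyen and Zhang [5] from full rankings. Well-separated Mallows mixtures are treated in [3].

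On the negative side, Zhao and Xia [10] strengthened Theorem 1 of [2] by showing that some mixtures are not identifiable from top-$(2K-2)$ lists. Their examples use specially chosen weights and do not bound $P^*$.

## Main Results

Except in the proof of Theorem 4, $c$ and $C$ denote positive constants that depend only on $a$ and may change from line to line. Our upper and lower bounds are expressed through one function:

$$
\Delta(\nu)=K\max_{1\le u\le l}\ \min\{1,K\nu^{-(l-u)}\}\;M^{1-u}\,a^{-3u^2/2}.\tag{1}
$$

The $u$-th term describes a sample that lists the $l-u$ favourite items of its component, followed by $u$ items seen nowhere else in its class. Such a sample is ambiguous if another component has the same $l-u$ favourites.

**A Lower Bound:** the first result holds even for algorithms that know $K$ and the profiles.

**Theorem 1.** *Let $K\ge2$, $M\ge64$ and $l(l+\log_aM)\le cn$. If every component has profile $v_x=a^{-x}$, then every algorithm fails with probability at least*

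$$c\min\{1,\;C^{-l}\Delta(n)\}.$$

**The Sample Graph:** as in [2], we build a graph on the samples. Let $S_s$ be the set of items in $\sigma^s$.

> **Algorithm 1** Link$(j)$
>
> 1. Join samples $s$ and $s'$ whenever $|S_s\cap S_{s'}|\ge j$.
> 2. Output the connected components as the clusters.

**Clustering:** a small $j$ risks merging classes, while a large $j$ leaves unusual samples isolated. We therefore link strictly and then place the leftover samples. Refining a rough partition in this way is familiar from community detection (cf. [1]).

> **Algorithm 2** Link and Attach
>
> 1. Run Link$(l-1)$. Call a cluster a *core* if it is more than half as large as the largest cluster.
> 2. For each core $Q$, set $D(Q)=\bigcup_{s\in Q}S_s$.
> 3. Keeping these sets fixed, add each remaining sample $s$ to a core maximizing $|S_s\cap D(Q)|$.

Both algorithms run in time $O(N^2l\log(Nl))$. Algorithm 2 uses no knowledge of $K$, $a$ or the profiles.

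**Sufficient Conditions:** put $L=l+\lceil\log_a(Nn^l)\rceil$.

**Theorem 2.** *For all $K$, $N$, $2\le l<n$ and all $a$-geometric profiles, Algorithm 2 fails with probability at most*

$$(Cl)^{2l}\,\Delta(n/L^2)+CKe^{-cM}.$$

For fixed $l$, the last term is absorbed by the term $u=l$ of (1). Under the conditions of Theorem 1, the two theorems then determine $P^*$ up to a power of $\log(nN)$. When classes are small, the following bound is better.

**Theorem 3.** *For all $K$, $N$, $1\le j\le l$ and $\varepsilon\in(0,1)$, all $a$-geometric profiles and any mixing distribution, Link$(j)$ fails with probability at most*

$$K^2(L^2/n)^j+Cn^{-l}+C_\varepsilon N\,a^{-\frac32(1-\varepsilon)(l-j+1)^2},$$

*where $C_\varepsilon$ depends only on $a$ and $\varepsilon$.*

In the regime of [2], we obtain the following.

**Corollary 1.** *Fix $K\ge2$ and $b>0$, let $N=\lceil\log^bn\rceil$, and let $n\to\infty$.*

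*(i) For every fixed $l\ge1$, $P^*=\Theta(N^{1-l})$.*

*(ii) The least $l$ with $P^*\le1/n$ is $(1+o(1))\sqrt{(2/3)\log_an}$. The same holds with $\mathrm{polylog}(n)/n$ in place of $1/n$.*

*(iii) If $l=(\lambda+o(1))\log_an$ with $\lambda>0$, and $b\ne2$, then $P^*=n^{-(h+o(1))\log_an}$, where*

$$
h=\begin{cases}\min_{0\le y\le\lambda}\big(\lambda-y+\tfrac32y^2\big),&b>2,\\[2pt] \min_{0\le y\le\lambda}\max\big\{\lambda-y,\ \tfrac32y^2\big\},&b<2.\end{cases}
$$

The number of components may also grow. Call $l_0$ a *threshold* if, for each fixed $\varepsilon\in(0,1)$, we have $P^*\to0$ at $l=\lceil(1+\varepsilon)l_0\rceil$, while $P^*$ is bounded away from zero for $l\le(1-\varepsilon)l_0$.

**Corollary 2.** *Let $n\to\infty$.*

*(i) Fix $l\ge2$ and $\kappa,\mu>0$, and let $K=n^{\kappa+o(1)}$ and $M=n^{\mu+o(1)}$. Put*

$$\phi=\min_{1\le u\le l}\big[(l-u-\kappa)_++(u-1)\mu\big]-\kappa .$$

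*If $\phi>0$, then $P^*=n^{-\phi+o(1)}$. If $\phi<0$, then $P^*$ is bounded away from zero. For $\mu\ge1$, the condition $\phi>0$ reads $l>2\kappa+1$.*

*(ii) Let $K\to\infty$ and $64\le M\le(\log K)^{O(1)}$. If $\log K=o(\log^2n)$, then $\sqrt{(2/3)\log_aK}$ is a threshold. If $\log K=\omega(\log^2n)$ and $\log K=n^{o(1)}$, then $2\log K/\log n$ is a threshold.*

**Arbitrary Weights:** for fixed $K$, we can say exactly how much decay is needed.

**Theorem 4.** *Fix $K,l\ge2$. Let each profile consist of the first $n$ terms of a fixed positive nonincreasing sequence. Let $N=N(n)\to\infty$ with $N=o(\sqrt n)$.*

*(i) If each sequence satisfies $v_x=o(x^{-l/(l-1)})$, then Link$(1)$ succeeds with probability tending to one. This holds for any fixed positive mixing weights.*

*(ii) Suppose that the components share one sequence, that the mixing is uniform, and that $N(n)$ takes every large integer value, as $\lceil\log^bn\rceil$ does. If some algorithm succeeds with probability tending to one, then $v_x=o(x^{-l/(l-1)})$.*

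For example, weights $x^{-\beta}$ with $\beta>1$ can be clustered exactly when $l>\beta/(\beta-1)$. The case $l=2$ has a precedent in random graphs. Eriksson [4, Example 10] showed that a graph grown from independent edges $\{i,j\}$, drawn with probability proportional to $(ij)^{-\beta}$, eventually stays connected if and only if $\beta>2$.

Some gaps remain. The bounds of Theorems 1 and 2 differ by the factor $L^2$ and by factors depending on $l$. Theorem 1 assumes $M\ge64$, and Corollary 1(iii) does not give the exponent at $b=2$.

## Proofs

Write $\sigma^s=\pi^{z_s}(\rho^s)$, where $\rho^s$ is the list of ranks of the sample, and let $R_s$ be the set of these ranks. The pairs $(z_s,\rho^s)$ are i.i.d. and independent of the orders. Put $A=a/(a-1)$ and $(n)_d=n(n-1)\cdots(n-d+1)$.

### Preliminaries

We use the standard exponential representation of the MNL model (cf. [9]). Give each rank $x$ an independent exponential time $T_x$ of rate $v_x$. A rank list consists of the $l$ earliest ranks in order of arrival. Let $R$ be its rank set.

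**Lemma 1.** *There is $\gamma=\gamma(a)\in(0,1)$ such that the following hold for every $a$-geometric profile.*

*(a) If $|X|=u$ and $m\notin X$, then $\mathbb P(T_x<T_m\text{ for all }x\in X)\le u!\prod_{x\in X}(v_x/v_m)$.*

*(b) For $x\ge l$, $\mathbb P(R=[l-1]\cup\{x\})\ge\gamma v_x/v_l$.*

*(c) For integers $r\ge0$, $\mathbb P([l-r]\subseteq R\subseteq[l+r])\ge1-Ca^{-r}$, where $[l-r]$ is empty if $r\ge l$.*

*(d) Replacing an element of an $l$-set $X$ by a smaller rank outside $X$ does not decrease $\mathbb P(R=X)$.*

*Proof.* (a) Given $T_m$, the probability is at most $\prod_{x\in X}v_xT_m$. Also $\mathbb ET_m^u=u!/v_m^u$.

(b) It suffices that exactly the ranks in $[l-1]\cup\{x\}$ arrive by time $1/v_l$. This has probability at least

$$\prod_{i\ge1}(1-e^{-a^i})\cdot\frac{v_x}{2v_l}\cdot e^{-A}.$$

(c) If the inclusions fail, then $T_x<T_m$ for a pair with $m\le l-r$ and $x>l$, or with $m\le l$ and $x>l+r$. By (a), each such event has probability at most $a^{m-x}$. The sum is at most $2A^2a^{-r}$.

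(d) The replacement is equivalent to exchanging two rates, so that one time in $X$ becomes faster and one outside $X$ becomes slower. Rescaling these two times preserves the event that all of $X$ arrives first. ∎

Let $H_k=\pi^k([\min\{L,n\}])$ be the *head* of component $k$, and put $\nu=n/L^2$.

**Lemma 2.** *For $a$-geometric profiles, with probability at least $1-Cn^{-l}$, every sample lies in the head of its component. A fixed set of at most $L$ items has $j$ or more elements in $H_k$ with probability at most $\nu^{-j}$. Hence some two heads share $j$ or more items with probability at most $K^2\nu^{-j}$.*

*Proof.* For the first claim, apply Lemma 1(c) with $r=L-l$ to each sample. For the second, there are at most $L^j$ subsets of size $j$, and each lies in $H_k$ with probability at most $(L/n)^j$. The third is a union bound over pairs. ∎

For the lower bounds, regard each entry of a sample as a pair (rank, item). Let $d(B)$ be the number of distinct ranks occurring in a set $B$ of samples.

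Call a sample $s$ in a block $B$ of a partition *movable* if $|B|\ge2$, $l\,d(B)\le n/2$, and there are another block $B'$ and $u\ge1$ entries of $s$ such that:

- the ranks of these entries occur in no other sample of $B\cup B'$;
- their items occur in no sample of $B'$;
- the other $l-u$ entries of $s$ all occur in samples of $B'$.

**Lemma 3.** *If all components have the same profile, every algorithm fails with probability at least one third of the probability that the true partition has a movable sample.*

*Proof.* Reveal all rank lists to the algorithm. They are independent of the labels because the profiles agree. Call a block *consistent* if two of its entries have equal ranks exactly when they have equal items. The posterior probability of a partition $\mathcal P$ is proportional to

$$(K)_{|\mathcal P|}\prod_{B\in\mathcal P}\frac{\mathbf 1\{B\text{ is consistent}\}}{(n)_{d(B)}}.$$

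Moving a movable sample from $B$ to $B'$ gives a different partition. The move preserves consistency and the number of blocks. It raises $d(B')$ by $u$ and lowers $d(B)$ by at least $u$. The posterior probability is therefore multiplied by at least $(1-d(B)/n)^u\ge1/2$.

Condition on the data and the output, and let $f$ be the posterior probability of failure. The partitions other than the output have total mass $f$. If the output has a movable sample, then its own mass is at most $2f$. So the partitions with a movable sample have mass at most $3f$. Now take expectations. ∎

### Proof of Theorem 1

Fix $u\in[l]$ and put $j=l-u$. For $t\ge l$ with $t+u\le n$, let $\rho^*=(1,\dots,j,t+1,\dots,t+u)$. Each of its first $j$ choices has probability at least $1/A$. The later choice of $t+i$ has probability at least $a^{-(t+i-j-1)}/A$. Hence

$$p:=\mathbb P(\rho^s=\rho^*)\ge A^{-l}a^{-u(t-l)-3u^2/2}.\tag{2}$$

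Take $t=l+\lceil\log_aM\rceil+r_0$, with $r_0=r_0(a)$ so large that Lemma 1(c) gives $\mathbb P(R\not\subseteq[t])\le1/(8M)$. For small $c$, the hypothesis gives $l(t+l)\le n/4$. By (2),

$$Np\ge C^{-l}KM^{1-u}a^{-3u^2/2}.\tag{3}$$

We expose the labels, the rank lists and the orders in turn.

*Labels.* Split $[K]$ into two groups, each of size at least $K/3$. Call a label *regular* if its class size lies in $[M/2,2M]$. By Chebyshev's inequality, a label is irregular with probability at most $4/M\le1/16$. By Markov's inequality, with probability at least $3/4$ each group contains at least $K/6$ regular labels. Condition on such a labelling.

*Rank lists.* Any $2M$ or fewer given samples use only ranks in $[t]$ with probability at least $3/4$.

Call a regular label of the first group a *source* if one of its samples has rank list $\rho^*$ and the others use only ranks in $[t]$. This has probability at least $Mp/4$. The number $Y_1$ of sources is thus a sum of independent indicators, with $\mathbb EY_1\ge Np/24$.

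Call a regular label of the second group a *target* if its first sample has rank set $[l]$ and all its samples use only ranks in $[t]$. By Lemma 1(b), this has probability at least $3\gamma/4$. The fraction of targets among these regular labels lies in $[0,1]$, so it is at least $\gamma/2$ with probability at least $\gamma/4$. Thus the number $Y_2$ of targets satisfies $\mathbb P(Y_2\ge\gamma K/12)\ge\gamma/4$. It is independent of $Y_1$.

*Orders.* For a source $k$ and a target $k'$, let $F_{kk'}$ be the event that

- $\pi^k$ and $\pi^{k'}$ agree on $[j]$, and
- none of $\pi^k(t+1),\dots,\pi^k(t+u)$ lies in $\pi^{k'}([t])$.

On this event, the sample of class $k$ with rank list $\rho^*$ is movable. Moreover,

$$\mathbb P(F_{kk'})\ge n^{-j}(1-ut/n)\ge n^{-j}/2 .$$

The event depends only on $(\pi^{k'})^{-1}\pi^k$. These permutations are pairwise independent over distinct source–target pairs. The number $Z$ of events that occur therefore satisfies $\mathbb EZ^2\le\mathbb EZ+(\mathbb EZ)^2$. By Cauchy–Schwarz, given the rank lists,

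$$\mathbb P(Z>0)\ge\tfrac12\min\{1,\;Y_1Y_2n^{-j}/2\}.$$

Put $y=(\gamma/24)\min\{1,Kn^{-j}\}$. When $Y_2\ge\gamma K/12$, the last bound is at least $\frac12\min\{1,yY_1\}$. Finally,

$$\mathbb E\min\{1,yY_1\}\ge1-\mathbb E(1-y)^{Y_1}\ge1-e^{-y\mathbb EY_1}\ge\tfrac12\min\{1,y\,\mathbb EY_1\}.$$

So a movable sample exists with probability at least $c\min\{1,\,Np\min\{1,Kn^{-j}\}\}$. Apply (3) and Lemma 3, and maximize over $u$. ∎

### Proof of Theorem 2

*Step 1: no edge joins two classes.* By Lemma 2, every sample lies in its own head, and distinct heads share at most $l-2$ items, except with probability

$$Cn^{-l}+\min\{1,K^2\nu^{-(l-1)}\}\le C\Delta(\nu).$$

The inequality uses the term $u=1$ of (1). Outside this exceptional event, Link$(l-1)$ joins no two classes.

*Step 2: each class contains exactly one core.* Choose $r=r(a)$ so that the event in Lemma 1(c) has probability at least $0.95$. At most $4^r$ sets satisfy its inclusions. Put $\eta=0.05\cdot4^{-r}$, and let $\mathcal F_k$ be the family of rank sets that have probability at least $\eta$ under component $k$. Then $\mathcal F_k$ has total probability at least $0.9$ and at most $1/\eta$ members.

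By Chernoff bounds, except with probability $CKe^{-cM}$, every class $k$ has the following properties:

- every member of $\mathcal F_k$ occurs as a rank set in the class;
- at least $0.8M$ of its samples have rank sets in $\mathcal F_k$, and at most $0.2M$ do not;
- its size is at most $1.2M$.

By Lemma 1(d), any member of $\mathcal F_k$ can be transformed into $[l]$ by single replacements that stay inside $\mathcal F_k$. So all samples of class $k$ with rank sets in $\mathcal F_k$ lie in one cluster $Q_k$. This cluster contains a sample with rank set $[l]$.

By Step 1, the clusters $Q_k$ have sizes in $[0.8M,1.2M]$, and all other clusters have size at most $0.2M$. The cores are therefore exactly $Q_1,\dots,Q_K$.

*Step 3: few items of a sample are missing from its core.* Call a rank $x$ *witnessed* for sample $s$ if $x\le l$, or if another sample of its class has rank set $[l-1]\cup\{x\}$. Such a sample is adjacent to one with rank set $[l]$. So on the events above, the item of a witnessed rank belongs to $D(Q_{z_s})$.

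Let $U_s$ be the number of unwitnessed ranks in $R_s$. We claim that, without conditioning on those events,

$$\mathbb P(U_s=u)\le(Cu)^{2u}M^{-u}a^{-3u^2/2}\qquad(1\le u\le l).\tag{4}$$

Condition on $z_s$, and let $v$ be the profile of that component. Put $p_x=v_x/v_l$ and $\theta=\gamma M/2$. By Lemma 1(b), a rank $x>l$ is unwitnessed with probability at most $(1-\gamma p_x/K)^{N-1}\le e^{-\theta p_x}$, independently of $\rho^s$.

Suppose that $R_s$ contains ranks $x_1<\dots<x_u$, all greater than $l$. Then it omits some $m\le l-u+1$, and every $x_i$ arrives before $m$. By Lemma 1(a), this has probability at most

$$u!\prod_ip_{x_i}\sum_{m\le l-u+1}a^{-u(l-m)}\le A\,u!\,a^{-u(u-1)}\prod_ip_{x_i}.$$

Fix $x_1=x$. Using $p_{x_i}\le p_xa^{-(x_i-x)}$ and summing over the gaps $x_i-x_{i-1}\ge1$, we get

$$\sum_{x_2,\dots,x_u}\prod_ip_{x_i}\le p_x^u\prod_{i=1}^{u-1}\frac{a^{-i}}{1-a^{-i}}\le A^{u-1}a^{-u(u-1)/2}p_x^u .$$

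If we require only that $x_1$ be unwitnessed, it follows that

$$\mathbb P(U_s=u)\le A^u\,u!\,a^{-3u(u-1)/2}\,\theta^{-u}\sum_{x>l}y_x^ue^{-y_x},\qquad y_x=\theta p_x .$$

Consecutive $y_x$ decrease by a factor of at least $a$. The terms with $y_x\le1$ therefore sum to at most $A$. The other terms sum to at most $A(u+1)!$, because $y^ue^{-y}\le(u+1)!/y$. This proves (4).

*Step 4: attachment.* On the events of Steps 1 and 2, we have $|S_s\cap D(Q_{z_s})|\ge l-U_s$, and $D(Q_k)\subseteq H_k$ for every $k$. A wrong attachment therefore requires $|S_s\cap H_k|\ge l-U_s$ for some $k\ne z_s$. If $U_s=0$, Step 1 excludes this.

Given the labels, the rank lists and $\pi^{z_s}$, the other orders are still uniform. We apply Lemma 2 with a union bound truncated at one, as in random coding (cf. [7]). The probability that Steps 1 and 2 succeed but some attachment is wrong is at most

$$N\sum_{u=1}^l\mathbb P(U_1=u)\min\{1,K\nu^{-(l-u)}\}\le l\,(Cl)^{2l}\Delta(\nu).$$

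Adding the exceptional probabilities and enlarging $C$ completes the proof. ∎

### Proof of Theorem 3

By Lemma 2, an edge joins two classes with probability at most $K^2\nu^{-j}+Cn^{-l}$. A class is connected if each of its other samples shares at least $j$ items with its first sample. Put $u=l-j+1$. It is thus enough to show that two independent rank sets from one component satisfy

$$\mathbb P(|R\cap R'|\le l-u)\le C_\varepsilon a^{-\frac32(1-\varepsilon)u^2}.\tag{5}$$

For an $l$-set $X$, let $m$ be the least rank that it omits. Let $q=q(X)=l+1-m$ be the number of its elements above $m$, and put $\xi(X)=\sum_{x\in X}x-l(l+1)/2$. Then

$$\sum_{x\in X,\;x>m}(x-m)=\xi(X)+q(q-1)/2.$$

If $R=X$, these $q$ elements all arrive before $m$. Lemma 1(a) gives

$$\mathbb P(R=X)\le q!\,a^{-q(q-1)/2-\xi(X)}\le C_\varepsilon a^{-(1-\varepsilon)q^2/2-\xi(X)}.$$

Suppose that $|X\cap X'|=l-u'$ with $u'\ge u$. One of the two sets omits a rank in $[l-u+1]$, so $\max\{q(X),q(X')\}\ge u$. Summing over $X\cap X'$ and $X\cup X'$ also gives

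$$\xi(X)+\xi(X')\ge\binom{l-u'+1}2+\binom{l+u'+1}2-2\binom{l+1}2=u'^2\ge u^2 .$$

The left side of (5) is therefore at most

$$C_\varepsilon^2\,a^{-\frac32(1-\varepsilon)u^2}\Big(\sum_Xa^{-\varepsilon\xi(X)}\Big)^2 .$$

The map $\{x_1<\dots<x_l\}\mapsto(x_i-i)_i$ sends the sets with $\xi(X)=d$ injectively to the integer partitions of $d$. Hence $\sum_Xa^{-\varepsilon\xi(X)}\le\prod_{i\ge1}(1-a^{-\varepsilon i})^{-1}<\infty$, which proves (5). ∎

### Proof of Corollary 1

The conditions of Theorem 1 hold for large $n$ in every case used below, and $L$ is polylogarithmic in $n$.

(i) The term $u=l$ dominates both $\Delta(n)$ and $\Delta(n/L^2)$, and it has order $N^{1-l}$. Apply Theorems 1 and 2. For $l=1$, the upper bound is trivial.

(ii) Put $l_0=\sqrt{(2/3)\log_an}$. For $l\le(1-\varepsilon)l_0$, the term $u=l$ in Theorem 1 gives $P^*\ge n^{-(1-\varepsilon)^2-o(1)}$. For $l=\lceil(1+\varepsilon)l_0\rceil$, apply Theorem 3 with $j=2$ and a small enough value of its parameter. This gives $P^*=o(1/n)$.

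(iii) The factors $C^l$, $l^{2l}$, $L^{2l}$ and $M^l$ are all $\exp(o(\log^2n))$. If $b>2$, then $e^{-cM}$ is negligible. Substituting $u=y\log_an$ in Theorems 1 and 2 gives the claim.

Now let $b<2$. The minimum defining $h$ is attained at the $y\in(0,\lambda)$ with $\lambda-y=\frac32y^2$. Put $u=\lceil y\log_an\rceil$. Theorem 3 with $j=l-u+1$ gives the upper bound.

For the lower bound, take $v_x=a^{-x}$ and consider two events. In both, the first $N-1$ samples have label 1 and rank set $[l]$.

- In $E_0$, the last sample has label 1 and rank list $(1,\dots,l-u,l+1,\dots,l+u)$.
- In $E_1$, it has label 2 and rank list $(1,\dots,l)$. In addition, $\pi^2$ agrees with $\pi^1$ on $[l-u]$, and its next $u$ items lie outside $\pi^1([l])$.

Under either event, the last sample consists of $\pi^1(1),\dots,\pi^1(l-u)$ followed by $u$ uniformly chosen distinct items outside $\pi^1([l])$. The data thus have the same conditional law, while the true partitions differ. By (2) with $t=l$, and Lemma 1(b),

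$$P^*\ge\min_i\mathbb P(E_i)\ge\tfrac12(\gamma/K)^NA^{-l}\min\{a^{-3u^2/2},\,n^{-(l-u)}\}.$$

Since $N=o(\log^2n)$, this proves the claim. ∎

### Proof of Corollary 2

(i) Here $L=O(\log n)$, so both $\Delta(n)$ and $\Delta(n/L^2)$ equal $n^{-\phi+o(1)}$. The term $Ke^{-cM}$ is negligible. Apply Theorems 1 and 2. If $\mu\ge1$, the minimum defining $\phi$ is attained at $u=1$.

(ii) In both cases $L=n^{o(1)}$, $N=K^{1+o(1)}$ and $C^l=K^{o(1)}$, and Theorem 1 applies.

In the first case, the term $u=l$ gives $\Delta(n)\ge K^{1-(1-\varepsilon)^2-o(1)}$ for $l\le(1-\varepsilon)l_0$. For the upper bound, use Theorem 3 with $j=\lceil3\log K/\log n\rceil=o(l_0)$ and a small enough value of its parameter.

In the second case, the term $u=1$ gives $\Delta(n)\ge a^{-3/2}\min\{K,K^{2\varepsilon}\}$ for $l\le(1-\varepsilon)l_0$. For the upper bound, use Theorem 3 with $j=\lceil(1+\varepsilon/2)l_0\rceil$. Its first term is at most $K^{-\varepsilon+o(1)}$. Its last term vanishes because $l_0^2/\log K\to\infty$. ∎

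### Proof of Theorem 4

In this proof, constants may depend on $K$, $l$, the sequences and the mixing weights.

*Part (i).* Each class uses at most $lN$ ranks. So some two classes share an item with probability at most $K^2(lN)^2/n=o(1)$.

Each sequence is summable. Drawing $1,\dots,l-1,x$ in that order shows that $\mathbb P(R=[l-1]\cup\{x\})\ge cv_x$ for $x\ge l$. In particular, with probability $1-o(1)$ every class has a sample with rank set $[l]$.

Define witnessed ranks and $U_s$ as in the proof of Theorem 2. Since $l\ge2$, a sample with a witnessed rank is within distance two of that sample in Link$(1)$. It remains to show that $\mathbb P(U_s=l)=o(1/N)$.

At each of the $l$ draws, the remaining weight is at least $v_l$. A list $(x_1,\dots,x_l)$ therefore has probability at most $\prod_i(v_{x_i}/v_l)$. Its ranks are all unwitnessed with probability at most $\exp(-cN\sum_iv_{x_i})$. Hence

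$$\mathbb P(U_s=l\mid z_s)\le C\Big(\sum_xv_xe^{-cNv_x}\Big)^l .$$

Fix $\varepsilon>0$, and split the sum at $x_0=\lceil(\varepsilon N)^{(l-1)/l}\rceil$. Each term with $x\le x_0$ is at most $1/(cN)$. For large $N$, each later term is at most $\varepsilon x^{-l/(l-1)}$. Both parts are $O(\varepsilon^{(l-1)/l}N^{-1/l})$. As $\varepsilon$ is arbitrary, the sum is $o(N^{-1/l})$, which proves (i).

*Part (ii).* Put $W_n=v_1+\dots+v_n$. Call a rank $x\le n$ *light* if $v_x\le W_n/N$, and let $\tau_nW_n$ be the total weight of the light ranks. We first show that

$$\tau_n=o(N^{-1/l}).\tag{6}$$

Otherwise $N\tau_n^l\ge\varepsilon>0$ along a subsequence. Let $p$ be the probability that a sample has only light ranks. Then $p\ge(\tau_n-l/N)^l$. Since $l\ge2$, this gives $Np\ge2^{-l}\varepsilon$ for large $n$ in the subsequence.

At each draw, the remaining weight is at least $W_nv_l/(v_1+\dots+v_l)$. So a sample contains a given light rank with probability at most $C/N$. Let $Z$ count the samples whose ranks are all light and occur in no other sample. Then

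$$\mathbb EZ\ge Np(1-Cl/N)^{N-1}\ge cNp,\qquad\mathbb EZ^2\le Np+(Np)^2 .$$

Thus $\mathbb P(Z>0)$ is bounded away from zero along the subsequence.

With probability $1-o(1)$, every class has at least two samples. Given the labels and rank lists, the first sample counted by $Z$ shares an item with another class with probability at most $l^2N/n=o(1)$. Also $l\,d(B)\le l^2N\le n/2$ for every block $B$. So with probability bounded away from zero, some sample is movable with $u=l$. By Lemma 3 this contradicts the hypothesis, and (6) follows.

Next we show that the sequence is summable. Every large integer $N$ equals $N(n)$ for some $n$, and $n/N\to\infty$. Fewer than $N$ ranks are not light, so $W_n-W_N\le\tau_nW_n$. By (6), for all large $N$,

$$W_{2N}\le W_n\le\frac{W_N}{1-\tau_n}\le(1+N^{-1/l})W_N .$$

Multiplying along powers of two shows that $W=\sum_xv_x$ is finite.

Finally, let $G(\theta)=|\{x:v_x>\theta\}|$. For small $\theta$, take $N=\lfloor v_1/(2\theta)\rfloor$ and a corresponding $n$. A rank with $\theta<v_x\le2\theta$ satisfies $x\le W/\theta\le n$ and is light. By (6),

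$$G(\theta)-G(2\theta)\le\tau_nW/\theta=o(\theta^{-(l-1)/l})\qquad(\theta\to0).$$

Summing over $\theta,2\theta,4\theta,\dots$ gives $G(\theta)=o(\theta^{-(l-1)/l})$. Since $v_x\to0$ and $x\le G(v_x/2)$, we conclude that $v_x=o(x^{-l/(l-1)})$. ∎
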